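\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\newcommand{\PR}{\mathop{\mathbf{Pr}}\nolimits}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{On Almost Independent Subsets of\\ $d$-Wise-Independent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How many of $n$ $d$-wise independent random variables are guaranteed to be
almost mutually independent, in the strong sense that \emph{every} joint
outcome has its product probability up to a small relative error? The question
goes back to Babai's work on the entropy of pairwise independent variables.

We answer it asymptotically for binary variables. If each variable equals $1$
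with a fixed probability $0<p\le 1/2$ and $2\le d=o(n)$, then the answer is
$(1+o(1))\lfloor d/2\rfloor\log(n/d)/\log(1/p)$, and a random subset attains it
with high probability. Larger alphabets behave differently. For pairwise
independent variables that are uniform on $k$ values, where $k\to\infty$ and
$k=n^{o(1)}$, the answer is $(1/2+o(1))\log n/\log k$, one half of what the
known entropy bounds suggest.
\end{abstract}

\section{Introduction}

Distributions that are only $d$-wise independent are a standard substitute for
product distributions in combinatorics and in the design of algorithms (e.g.,
see~\cite{ABI86}). The definition speaks only about sets of $d$ variables, but
it forces much more randomness than any $d$ variables contain. Gavinsky and
Pudl\'ak~\cite{GP16} showed that $n$ unbiased $d$-wise independent bits have
min-entropy at least $\log\sum_{i\le h}\binom ni$, where
$h=\lfloor d/2\rfloor$. For $d=o(n)$ this is $(1+o(1))\,h\log(n/d)$.

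An earlier argument of Babai~\cite{Bab13} gives a structural reason for bounds
of this kind. Among pairwise independent bits whose probabilities stay away
from $0$ and $1$, he found logarithmically many that are almost independent.
The orthogonality method of~\cite{GP16} gives better numbers, but it produces
no such subset. This leaves open whether the whole entropy bound is accounted
for by almost independent variables. Does every string of unbiased $d$-wise
independent bits contain $(1-o(1))\,h\log(n/d)$ of them?

We show that it does, for all $2\le d=o(n)$, and for a pointwise notion of
almost independence: each of the $2^m$ outcomes of the $m$ chosen bits has
probability $(1\pm o(1))2^{-m}$. Almost every subset of this size works. If the
size is smaller by a constant factor, then both the relative error and the
fraction of exceptional subsets are $(d/n)^{\Omega(d)}$. For bits that equal
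$1$ with a fixed probability $0<p\le1/2$, the size is divided by $\log(1/p)$. A
construction of Peled, Yadin and Yehudayoff~\cite{PYY11} shows that this is
asymptotically optimal for every such $p$ and $d$.

One might expect that for variables uniform on $k$ values the size is simply
divided by $\log k$. Already for $d=2$, this is false for every fixed $k\ge3$.
Our lower bound has $\log(1+(k-1)^2)$ in place of $\log k$. When $k-1$ is a
prime power, we construct pairwise independent variables showing that nothing
smaller than $\log((k-1)^2)$ can be put there. A gap remains for fixed $k\ge3$,
but for $d=2$, $k\to\infty$ and $k=n^{o(1)}$ our bounds meet at
$(1/2+o(1))\log n/\log k$.

The difficulty lies in controlling all outcomes at once. For $m$ unbiased bits,
the relative error at an outcome is a signed sum of about $2^m$ Fourier
coefficients. Orthogonality bounds a typical coefficient by roughly
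$\binom nh^{-1/2}$, so the triangle inequality reaches only half of the size we
want. The same factor appears in the closest published results we know, which
concern the weaker requirement that every outcome occurs. Gottlieb, Kontorovich
and Mossel~\cite{GKM12} show that $n$ orthogonal sign vectors have VC-dimension
at least $\frac12\log n-O(1)$, and McDonald, Sahay and Wyman~\cite{MSW22}
obtain $(\frac12-o(1))\log n$ for the shifts of the squares in a field of odd
order $n$. Nor can one treat each outcome separately and add up the
probabilities of failure: for linear constructions, a single outcome already
fails too often.

We arrange the Fourier expansion as a binary tree of partial sums, in the
spirit of the search for large coefficients in~\cite{GL89,KM93}. The main
observation is that the large partial sums on one level of the tree are very
unlikely to shatter a large set, so unlikely that a union bound over all
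outcomes is possible. By the Sauer--Shelah lemma, there are then few large
partial sums. Consequently, a large error at any outcome forces a single large
term in the expansion, and a second moment estimate excludes this. The same
proof gives a pointwise leftover hash lemma for independent samples from any
universal family of one-bit hash functions.

\section{Preliminaries}

Logarithms are binary, and $H_{\min}[Z]=\min_z\log(1/\PR[Z=z])$. Throughout,
$X=(X_1,\dots,X_n)$ is a string of random variables with values in $[k]$,
$k\ge2$, and $\pi_i(a)=\PR[X_i=a]>0$. For binary variables we call the two
values $0$ and $1$.

For $S\subseteq[n]$ and $z\in[k]^S$, put
\[
\rho_S(z)=\frac{\PR[X_i=z_i\text{ for all }i\in S]}{\prod_{i\in S}\pi_i(z_i)},
\]
with $\rho_\emptyset=1$. We call $S$ \emph{$\eps$-independent} if
$|\rho_S(z)-1|\le\eps$ for all $z$. For a distribution $\pi$ on $[k]$, let
$m^*(n,d,\pi)$ be the largest $m$ such that every string of $n$ $d$-wise
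independent variables, each with distribution $\pi$, has a
$\frac12$-independent set of size $m$.

Three facts follow directly from the definition of $\rho_S$.
\begin{enumerate}
\item[(F1)] If $S'\subseteq S$, then each value of $\rho_{S'}$ is a convex
combination of values of $\rho_S$. Thus $\eps$-independence, and any bound
$\rho_S\le K$, pass to subsets.
\item[(F2)] For $i\notin S$, we have
$\rho_{S\cup\{i\}}(z,a)\le\rho_S(z)/\pi_i(a)$.
\item[(F3)] If $\rho_S\le K$ and $g_i:[k]\to[0,\infty)$, then
$\E\prod_{i\in S}g_i(X_i)\le K\prod_{i\in S}\E_{\pi_i}g_i$.
\end{enumerate}

A family $\cF$ of sets \emph{shatters} a set $J$ if every subset of $J$ has the
form $U\cap J$ with $U\in\cF$.

\begin{lemma}[Sauer~\cite{Sau72}, Shelah~\cite{She72}]\label{l_sauer}
A family of subsets of $[j]$ that shatters no set of size $u$ has at most
$\sum_{i<u}\binom ji$ members.
\end{lemma}

The next lemma is a form of the orthogonality argument
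of~\cite{Lan65,ABI86,GP16}. Random indices $y$ are always chosen independently
of $X$, and a subscript shows what an expectation is taken over.

\begin{lemma}\label{l_bessel}
Let $X_1,\dots,X_n$ be $2h$-wise independent. For $t\in[h]$ and $i\in[n]$, let
$\phi_{t,i}$ be a real function of $X_i$ with mean $0$ and variance at most
$v$. Let $(y_1,\dots,y_h)$ be a uniformly random sequence of distinct elements
of a set $R\subseteq[n]$, where $|R|\ge h$. Then for every real function $g$ of
$X$,
\[
\E_y\Bigl(\E_X\Bigl[g\prod_{t=1}^h\phi_{t,y_t}\Bigr]\Bigr)^2
\le\frac{v^h\,\E_X[g^2]}{\binom{|R|}h}.
\]
\end{lemma}

\begin{proof}
Condition on the relative order of $y_1,\dots,y_h$. The sequence is then
determined by its set of elements, which is a uniformly random $h$-subset of
$R$. Each product $\prod_t\phi_{t,y_t}$ has squared $L^2$-norm at most $v^h$.
The products belonging to two different subsets are orthogonal: together they
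involve at most $2h$ variables, and one of these occurs in exactly one factor.
The statement follows from Bessel's inequality.
\end{proof}

\section{Lower bounds}\label{s_low}

Here we show that large random sets are almost independent. A single theorem
covers all alphabets, and the variables need not be identically distributed.

\subsection{$d$-wise independent finite-outcome variables}

\begin{theorem}\label{t_main}
Let $2\le d\le n/8$, and let $X_1,\dots,X_n$ be $d$-wise independent variables
with values in $[k]$, such that $\PR[X_i=a]\ge p>0$ for all $i$ and $a$. Put
\[
h=\lfloor d/2\rfloor,\qquad L=\log\frac nh,\qquad
\kappa=1+(k-1)\Bigl(\frac1p-1\Bigr).
\]
Suppose that the real number $s$ and the integer $m\ge1$ satisfy
\[
s\ge160\,h\sqrt{L\log L}
\qquad\text{and}\qquad
(m+1)\log\kappa\le hL-s.
\]
Then all but at most a $2^{-s/10}$ fraction of the $m$-element subsets of $[n]$
are $2^{-s/10}$-independent.
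\end{theorem}

We first isolate the deterministic part of the argument.

\begin{claim}\label{c_tree}
Let $\ell,u\ge1$ be integers, and let $c_T$, $T\subseteq[\ell]$, be real
numbers with $|c_T|\le\theta$. For $0\le j\le\ell$ and $U\subseteq[j]$, define
\[
a_j(U)=\sum_{T:\,T\cap[j]=U}c_T,
\qquad
\cF_j=\{U\subseteq[j]:|a_j(U)|>\theta\}.
\]
If no $\cF_j$ shatters a set of size $u$, then
$\bigl|\sum_Tc_T\bigr|\le2\ell\theta\sum_{i<u}\binom\ell i$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{c_tree}]
We have $a_0(\emptyset)=\sum_Tc_T$ and $a_\ell(U)=c_U$, and for $j<\ell$,
\[
a_j(U)=a_{j+1}(U)+a_{j+1}(U\cup\{j+1\}).
\]
Start with the single term $a_0(\emptyset)$. As long as some term exceeds
$\theta$ in absolute value, split it in two by this identity. Terms with
$j=\ell$ never need to be split, so the process ends with all terms at most
$\theta$ in absolute value. Each split adds one term and uses a new pair
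$(j,U)$ with $j<\ell$ and $U\in\cF_j$. By Lemma~\ref{l_sauer}, the final number
of terms is at most $1+\ell\sum_{i<u}\binom\ell i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_main}]
We begin by fixing the parameters. Put
\[
\eps=2^{-s/10},\quad \theta=2^{-s/8},\quad \eta=2^{-s/2},\quad
K=\frac2p,\quad N=2^{hL-h},\quad r=\Bigl\lceil\frac{4hL}s\Bigr\rceil+1.
\]
Note that $L\ge4$ and $\kappa\ge1/p\ge k\ge2$. Hence $s\le hL$ and
$m\le hL=nL2^{-L}\le n/2$. So every $R\subseteq[n]$ with $|R|\ge n-m$ satisfies
\begin{equation}\label{e_N}
\binom{|R|}h\ge\Bigl(\frac n{2h}\Bigr)^h=N.
\end{equation}
Since $K\kappa^m\le2\kappa^{m+1}\le2^{1+hL-s}$ and
$(2k)^m\le\kappa^{2m}\le2^{2hL}$, we have
\begin{equation}\label{e_eta}
\frac{K\kappa^m}{N\theta^2}\le2^{1+h-3s/4}\le\eta
\qquad\text{and}\qquad
(2k)^m\eta^r\le\eta.
\end{equation}
Write $\lambda=h\sqrt{L\log L}\le s/160$. Each of the numbers $2$, $m$ and
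$e^h$ is at most $2^\lambda$. Also $r\le6hL/s\le\sqrt{L/\log L}$, which gives
\[
\sum_{i<rh}\binom mi\le L^{rh}\Bigl(1+\frac1L\Bigr)^m\le2^\lambda e^h
\le2^{2\lambda}.
\]
Therefore
\begin{equation}\label{e_eps}
2m\theta\sum_{i<rh}\binom mi\le2^{4\lambda-s/8}\le\eps
\qquad\text{and}\qquad
2m^2\eta\le2^{3\lambda-s/2}\le\eps.
\end{equation}

\medskip\noindent\emph{The first failure.}
Let $y_1,\dots,y_m$ be a uniformly random sequence of distinct elements of
$[n]$, and let $S_\ell=\{y_1,\dots,y_\ell\}$. If $S_m$ is not
$\eps$-independent, consider the least $\ell\ge1$ for which $S_\ell$ is not. By
(F2), we have $\rho_{S_\ell}\le(1+\eps)/p\le K$. In view of~\eqref{e_eps}, it
is therefore enough to prove, for each fixed $\ell\in[m]$, that
\begin{equation}\label{e_goal}
\PR_y\bigl[\rho_{S_\ell}\le K\text{ and $S_\ell$ is not $\eps$-independent}\bigr]
\le2m\eta.
\end{equation}
From now on only $y_1,\dots,y_\ell$ are considered. For $J\subseteq[\ell]$, let
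$G_J$ be the event that $\rho_S\le K$ for $S=\{y_t:t\in[\ell]\setminus J\}$,
and let $G=G_\emptyset$. The event $G_J$ is determined by the $y_t$ with
$t\notin J$, and $G\subseteq G_J$ by (F1).

Define
\[
\psi_{i,a}=\frac{\one[X_i=a]}{\pi_i(a)}-1.
\]
With respect to $\pi_i$, this function has mean $0$ and satisfies
\begin{equation}\label{e_psi}
\E_{\pi_i}\psi_{i,a}^2\le\frac1p-1,
\qquad
\E_{\pi_i}(1+\psi_{i,a})^2\le\frac1p.
\end{equation}
We regard $z\in[k]^\ell$ as the outcome in which $X_{y_t}=z_t$ for all $t$. Put
$c_\emptyset(z)=0$, and for nonempty $T\subseteq[\ell]$ put
$c_T(z)=\E_X\prod_{t\in T}\psi_{y_t,z_t}$. Then
\begin{equation}\label{e_exp}
\rho_{S_\ell}(z)-1=\E_X\prod_{t=1}^\ell(1+\psi_{y_t,z_t})-1
=\sum_{T\subseteq[\ell]}c_T(z).
\end{equation}
We will verify the two hypotheses of Claim~\ref{c_tree} for all $z$
simultaneously.

\medskip\noindent\emph{The terms are small.}
We show that
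\begin{equation}\label{e_leaves}
\PR_y\bigl[G\text{ holds and }|c_T(z)|>\theta\text{ for some }T,z\bigr]\le\eta.
\end{equation}
If $|T|<h$, then $c_T(z)=0$ by independence. So let $|T|\ge h$. For each $i$,
choose an orthonormal basis $f_{i,1},\dots,f_{i,k-1}$ of the mean-zero
functions in $L^2(\pi_i)$, viewed as functions of $X_i$. By~\eqref{e_psi}, the
coefficient vector of $\psi_{i,a}$ in this basis has squared length at most
$1/p-1$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{e_cs}
\max_zc_T(z)^2\le\Bigl(\frac1p-1\Bigr)^{|T|}
\sum_{\alpha\in[k-1]^T}\Bigl(\E_X\prod_{t\in T}f_{y_t,\alpha_t}\Bigr)^2.
\end{equation}
Fix $\alpha$ and a set $I\subseteq T$ of size $h$. Condition on values of the
$y_t$, $t\notin I$, for which $G_I$ holds. By (F3), the function
$g=\prod_{t\in T\setminus I}f_{y_t,\alpha_t}$ satisfies $\E_X[g^2]\le K$. The
$y_t$ with $t\in I$ form a uniformly random sequence of distinct unused
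indices. As $G\subseteq G_I$, Lemma~\ref{l_bessel} and~\eqref{e_N} give
\[
\E_y\Bigl[\one_G\cdot\Bigl(\E_X\prod_{t\in T}f_{y_t,\alpha_t}\Bigr)^2\Bigr]
\le\frac KN.
\]
Substituting this in~\eqref{e_cs} and summing over $T$, we get
\[
\E_y\Bigl[\one_G\sum_T\max_zc_T(z)^2\Bigr]
\le\frac KN\sum_{T\subseteq[\ell]}(\kappa-1)^{|T|}
\le\frac{K\kappa^m}N.
\]
Markov's inequality and~\eqref{e_eta} now prove~\eqref{e_leaves}.

\medskip\noindent\emph{The large partial sums shatter no large set.}
Fix $z\in[k]^\ell$, $j\in[\ell]$ and $J\subseteq[j]$ with $|J|=rh$. Define
$a_j$ and $\cF_j$ from the numbers $c_T(z)$ as in Claim~\ref{c_tree}. We show
that
\begin{equation}\label{e_shatter}
\PR_y\bigl[G\text{ holds and $\cF_j$ shatters $J$}\bigr]\le\eta^r.
\end{equation}
Fix a partition of $J$ into blocks $I_1,\dots,I_r$ of size $h$. Condition on
values of the $y_t$, $t\notin J$, for which $G_J$ holds. This determines the
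functions
\[
g_V=\prod_{t\in V}\psi_{y_t,z_t}\prod_{t=j+1}^\ell(1+\psi_{y_t,z_t}),
\qquad V\subseteq[j]\setminus J.
\]
By (F3) and~\eqref{e_psi},
\begin{equation}\label{e_gV}
\sum_V\E_X[g_V^2]\le Kp^{-(\ell-j)}\sum_V\Bigl(\frac1p-1\Bigr)^{|V|}
=Kp^{-(\ell-rh)}.
\end{equation}
Expanding the second product in $g_V$, we see that for each $b\in[r]$,
\[
a_j(V\cup I_b)=\E_X\Bigl[g_V\prod_{t\in I_b}\psi_{y_t,z_t}\Bigr].
\]
This expression involves no index from any block other than $I_b$. Hence, under
our conditioning, the event
\[
A_b:\qquad\sum_{V\subseteq[j]\setminus J}a_j(V\cup I_b)^2>\theta^2
\]
is determined by the $y_t$ with $t\in I_b$. If $\cF_j$ shatters $J$, then for
every $b$ it contains a set $U$ with $U\cap J=I_b$. In that case all of
$A_1,\dots,A_r$ occur.

Reveal the indices one block at a time. Whatever the earlier blocks were, the
indices in $I_b$ form a uniformly random sequence of distinct unused indices.
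Apply Lemma~\ref{l_bessel} with $v=1/p$ to each $g_V$. By~\eqref{e_N},
\eqref{e_gV} and Markov's inequality, the conditional probability of $A_b$ is
at most
\[
\frac{p^{-h}\cdot Kp^{-(\ell-rh)}}{N\theta^2}
\le\frac{K\kappa^m}{N\theta^2}\le\eta.
\]
So all $r$ events occur with probability at most $\eta^r$. As
$G\subseteq G_J$, this proves~\eqref{e_shatter}.

\medskip\noindent\emph{Conclusion of the proof.}
There are at most $m(2k)^m$ triples $(z,j,J)$. By~\eqref{e_eta}, the events
in~\eqref{e_leaves} and~\eqref{e_shatter} together have probability at most
$\eta+m\eta\le2m\eta$. Suppose that $G$ holds and none of them occurs. Then
Claim~\ref{c_tree} applies to every $z$, with $u=rh$. By~\eqref{e_exp}
and~\eqref{e_eps}, we get $|\rho_{S_\ell}(z)-1|\le\eps$ for every $z$. This
proves~\eqref{e_goal}, and with it the theorem.
\end{proof}

\subsection{$d$-wise independent binary variables}

For $k=2$ the sum in~\eqref{e_cs} has a single term, and $\kappa=1/p$. Taking
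$s=160h\sqrt{L\log L}$, which is $o(hL)$ when $d=o(n)$, we obtain the
following.

\begin{corollary}\label{c_bin}
Fix $0<p\le1/2$, and let $2\le d=o(n)$. There is an integer
\[
m=(1-o(1))\,\frac{\lfloor d/2\rfloor\log(n/d)}{\log(1/p)}
\]
such that, for any $d$-wise independent binary variables $X_1,\dots,X_n$ with
$p\le\PR[X_i=1]\le1-p$, a $1-o(1)$ fraction of the $m$-element subsets of $[n]$
are $o(1)$-independent.
\end{corollary}

For unbiased bits, the variables in such a set have min-entropy $m-o(1)$. Thus
the bound of~\cite{GP16} is carried, up to a factor $1-o(1)$, by as few
variables as could possibly carry it. Cutting a random permutation of $[n]$
into blocks of length $m$ shows, moreover, that all but $o(n)$ of the variables
can be partitioned into such sets.

Taking $s=\delta hL$ for a fixed $0<\delta<1$ reduces the size by a factor
$1-\delta$. Both the error and the fraction of exceptional sets are then at
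most $(h/n)^{\delta h/10}$, once $n/d$ is large enough.

\subsection{Universal hash functions}

Dhar and Dvir~\cite{DD22} proved a pointwise leftover hash lemma for random
linear maps. Our argument gives one for every universal family of one-bit
functions, although with a larger loss of entropy than theirs.

\begin{theorem}\label{t_hash}
Let $Z$ be a random variable on a finite set $\Omega$ with
$H_{\min}[Z]\ge L\ge4$. Let $y_1,\dots,y_m$ be independent copies of a random
function $y:\Omega\to\{0,1\}$ such that $\PR[y(x)=y(x')]\le1/2$ whenever
$x\ne x'$. If $s\ge160\sqrt{L\log L}$ and $m+1\le L-s$, then with probability
at least $1-2^{-s/10}$ over $y_1,\dots,y_m$,
\[
\bigl|2^m\PR_Z[(y_1(Z),\dots,y_m(Z))=z]-1\bigr|\le2^{-s/10}
\qquad\text{for all }z\in\{0,1\}^m.
\]
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{t_main} with $h=1$, $k=2$, $p=1/2$ and
$N=2^{L-1}$, and with $y_t(Z)$ in place of $X_{y_t}$. In the definitions of
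$\rho$, $\psi$ and $f$, replace $\pi_i$ by the uniform distribution on
$\{0,1\}$. Facts (F1)--(F3) remain true, and there is no nonempty $T$ with
$|T|<h$. The functions $\psi$ and $f$ are now $\pm(-1)^{y(Z)}$. So all we need
is the following substitute for Lemma~\ref{l_bessel} and~\eqref{e_N}:
\begin{equation}\label{e_hash}
\E_y\bigl(\E_Z[g(Z)(-1)^{y(Z)}]\bigr)^2\le\E_Z[g(Z)^2]/N.
\end{equation}
The matrix with entries $\E_y(-1)^{y(x)+y(x')}$ is positive semidefinite. It
has the form $\mathrm{Id}-A$, where $A$ is symmetric with nonnegative entries.
Hence the largest eigenvalue of $A$ is at most $1$, and by the
Perron--Frobenius theorem so is its norm. Thus $\|\mathrm{Id}-A\|\le2$, and the
left-hand side of~\eqref{e_hash} is at most
$2\sum_x\PR[Z=x]^2g(x)^2\le2^{1-L}\E_Z[g(Z)^2]$.
\end{proof}

\section{Upper bounds}\label{s_up}

We now describe $d$-wise independent variables among which \emph{no} large set
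is almost independent. In the binary case one heavy outcome is enough, and such
distributions are known.

\begin{lemma}[Peled, Yadin and Yehudayoff~\cite{PYY11}]\label{l_atom}
For every $0<p<1$ there is $c>0$ such that, for $2\le d\le cn$ and
$h=\lfloor d/2\rfloor$, there exist $d$-wise independent binary variables with
$\PR[X_i=1]=p$ and $\PR[X_1=\dots=X_n=1]\ge(ch/n)^h$.
\end{lemma}

For even $d$, this is Corollary~1.2(3) together with Claim~4.2 in the arXiv
version of~\cite{PYY11}. The odd case follows from identity~(1.1) there, which
is due to Benjamini, Gurel-Gurevich and Peled~\cite{BGP12}.

\begin{theorem}\label{t_bin}
Fix $0<p\le1/2$, and let $\pi$ be the distribution on $\{0,1\}$ with
$\pi(1)=p$. If $2\le d=o(n)$, then
\[
m^*(n,d,\pi)=(1+o(1))\,\frac{\lfloor d/2\rfloor\log(n/d)}{\log(1/p)}.
\]
\end{theorem}

\begin{proof}
The lower bound is Corollary~\ref{c_bin}. For the variables of
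Lemma~\ref{l_atom}, every set $S$ satisfies
$\rho_S(1,\dots,1)\ge(ch/n)^hp^{-|S|}$. If $S$ is $\frac12$-independent, this
is at most $3/2$, and so $|S|\log(1/p)\le h\log(n/h)+O(h)$.
\end{proof}

For $k\ge3$, the constant $\kappa$ of Theorem~\ref{t_main} exceeds $1/p$. The
next construction shows that such a loss is unavoidable. It starts from a
linear code over a field with about $k^2$ elements, and compresses each symbol
to $k$ values in a way that keeps every minimal linear dependence visible. Let
$\upsilon_k$ denote the uniform distribution on $[k]$.

\begin{theorem}\label{t_lines}
Let $q$ be a prime power, $k\ge q+1$ and $2\le d\le n$. Suppose that there are
vectors $v_1,\dots,v_n\in GF(q^2)^r$, any $d$ of which are linearly
independent. Then $m^*(n,d,\upsilon_k)\le r$.
\end{theorem}

\begin{proof}
The field $F=GF(q^2)$ is a plane over its subfield $F_0=GF(q)$, with $q+1$
lines through the origin. Our alphabet consists of these lines and $k-q-1$
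extra symbols.

Choose $W\in F^r$ uniformly, and put $Y_i=\langle W,v_i\rangle$. The $Y_i$ are
uniform on $F$ and $d$-wise independent. Define $X_i$ as follows, using fresh
randomness for each $i$. With probability $(q+1)/k$, it is a uniformly random
line among those that contain $Y_i$; there is only one such line unless
$Y_i=0$. Otherwise it is a uniformly random extra symbol. The $X_i$ are
$d$-wise independent and, by symmetry, uniform on the alphabet.

Any set of more than $r$ indices contains a set $T$ for which the vectors
$v_i$, $i\in T$, are minimally dependent. We have $|T|\ge d+1\ge3$. By (F1), it
suffices to show that $T$ is not $\frac12$-independent.

Write $\sum_{i\in T}\gamma_iv_i=0$, with all $\gamma_i\ne0$. By minimality,
$(\gamma_iY_i)_{i\in T}$ is uniform on the vectors in $F^T$ with sum zero. Let
$z_i$ be the line $\gamma_i^{-1}F_0$. Then
\[
k\cdot\PR[X_i=z_i\mid W]=w(\gamma_iY_i),
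\qquad\text{where}\quad
w=(q+1)\one_{F_0}-q\one_{\{0\}}.
\]
Expand $w=\sum_\chi\hat w(\chi)\chi$ in the additive characters of $F$. For the
$q$ characters that are trivial on $F_0$, we have
$\hat w(\chi)=(q+1)/q-1/q=1$. For the other $q^2-q$ characters,
$\hat w(\chi)=-1/q$. The expectation of $\prod_{i\in T}\chi_i(\gamma_iY_i)$ is
$1$ if the characters $\chi_i$ are all equal, and $0$ otherwise. Since the
$X_i$ are independent given $W$, it follows that
\[
\rho_T(z)=\sum_\chi\hat w(\chi)^{|T|}
=q+(q^2-q)\Bigl(-\frac1q\Bigr)^{|T|}
\ge q-\frac{q-1}{q^2}\ge\frac74.\qedhere
\]
\end{proof}

For pairwise independence, this comes close to our lower bound.

\begin{theorem}\label{t_kary}
Let $k\ge3$ and $n\ge16$, and let $q$ be the largest prime power less than $k$.
Then
\[
\frac{\log n-160\sqrt{\log n\,\log\log n}}{\log(1+(k-1)^2)}-2
\;\le\;m^*(n,2,\upsilon_k)\;\le\;\frac{\log n}{\log(q^2)}+2.
\]
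In particular, if $k\to\infty$ and $k=n^{o(1)}$, then
\[
m^*(n,2,\upsilon_k)=\Bigl(\frac12+o(1)\Bigr)\frac{\log n}{\log k}.
\]
\end{theorem}

\begin{proof}
The lower bound, when it is positive, follows from Theorem~\ref{t_main} with
$h=1$, $p=1/k$ and the least permitted $s$. For the upper bound, take
$r=\lceil\log n/\log(q^2)\rceil+1$. There are at least $n$ vectors in
$GF(q^2)^r$ with first coordinate $1$, and any two of them are linearly
independent, so Theorem~\ref{t_lines} applies. Finally, some power of $2$ lies
in $[k/2,k)$, so $q\ge k/2$. Hence both denominators are $2\log k+O(1)$.
\end{proof}

We have $q^2>k$ for every $k\ge3$: this follows from $q\ge k/2$ for $k\ge5$,
and $q=k-1$ for $k=3,4$. So among fixed alphabet sizes, $k=2$ is the only one
for which $n$ pairwise independent uniform variables always include
$(1-o(1))\log n/\log k$ almost independent ones.

\section{Conclusions}

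We have determined asymptotically how many almost independent variables must be
present in two cases: $d$-wise independent bits with a fixed bias and
$2\le d=o(n)$, and pairwise independent uniform variables over a growing
alphabet of size $n^{o(1)}$. Several questions remain open.

We do not know the second-order term. For pairwise independent unbiased bits,
Theorem~\ref{t_main} loses $O(\sqrt{\log n\,\log\log n})$ variables. The
result of~\cite{DD22} on linear maps suggests that $O(\log\log n)$ may be
enough. When $d$ is a fixed fraction of $n$, we do not know the leading
constant.

The leading constant is also open for each fixed $k\ge3$. For example,
$m^*(n,2,\upsilon_3)$ lies asymptotically between $\log n/\log5$ and
$\log n/\log4$. For larger fixed $d$ the question is tied to coding theory. By
Theorem~\ref{t_lines}, replacing $\kappa=q^2+1$ by a constant smaller than
$q^2$, for variables uniform on $q+1$ values, would improve by a constant
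factor the Hamming bound on the redundancy of long linear codes of distance
$d+1$ over $GF(q^2)$.

\end{document}
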